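\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\pf}{p^{\mathrm f}}
\newcommand{\ptar}{p_{\mathrm{target}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{One Input Suffices to Reverse Diffusion\\ in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoising diffusion-based control steers a driftless system by making its density retrace a heat flow backward in time. The known guarantees of exact tracking assume a Lie bracket condition or the invertibility of a sub-Laplacian. We show that neither is necessary. On every bounded, connected, smooth domain in $\R^d$ with $d\ge3$, we construct one smooth vector field $g$ such that $\dot x=u\,g(x)$ exactly tracks the reversed Neumann heat flow of every target distribution, although each state is confined to a curve. Before the terminal time $T$ the feedback lies in $L^q$ for some $q>1$. On a ball, $g$ can be chosen to give any prescribed finite $q$. We also establish limits to this phenomenon. In the plane, or when $g$ is transversal to the boundary at some point, almost no point target can be tracked with one integrable input. For every single-input system and almost every point target, tracking forces the distance traveled by time $T-\tau$ to be almost surely at least $\tau^{-(d-1)/2+o(1)}$. Our systems attain this exponent.
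\end{abstract}

\noindent\textbf{Keywords:} Diffusion Models $\cdot$ Density Control $\cdot$ Controllability $\cdot$ Cohomological Equation

\section{Introduction}

The first question about a feedback design problem is whether the actuators are adequate for the task. For systems without drift, the classical answer is given by Lie brackets. If the brackets of the input vector fields span every direction, then any state can be steered to any other. A system with a single input lies at the opposite extreme. All of its brackets vanish, and its state can only move back and forth along one curve.

Denoising Diffusion Probabilistic Models (DDPMs) \cite{HJA,Song} suggest a different formulation of the task. A \emph{forward process} diffuses the target distribution over the state space, and a \emph{reverse process} retraces the resulting densities. Elamvazhuthi, Gadginmath and Pasqualetti \cite{EGP} proposed to use the control system as the reverse process. They proved that a bracket generating driftless system on a non-characteristic domain can follow the reversed heat flow exactly, even when the target is a single point.

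In this paper we ask how far the hypotheses of that theorem can be weakened. One might expect that a system able to concentrate a diffuse population at any chosen point must be controllable. We show that, in dimension at least three, one well-chosen vector field is enough. Its orbits fill the domain so evenly that sliding mass along them produces any smooth evolution of positive densities, with no error. The price is paid in the length of the trajectories, and we determine the exponent of this price.

\subsection{Related work}

\textbf{Diffusion-based control.} Our starting point is \cite[Lemma 4.1 and Theorem 4.2]{EGP}. The sequel \cite{EGP2} realizes the tracked densities by trajectories, under the same bracket and boundary conditions. The notes \cite{Notes} give a recent account of the subject. The closest work on weakening the hypotheses is \cite{Test}. It observes that exact tracking needs only the invertibility of the sub-Laplacian, and it uses the superposition principle to derive a weak form of controllability from invertibility. We borrow that use of superposition for our obstructions. The sub-Laplacians of our systems are not invertible (Remark~\ref{rem:gap}).

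\textbf{Control of the continuity equation.} Moving a density by solving a divergence equation is Moser's method \cite{Moser}. Khesin and Lee \cite{KL} extended it to bracket generating distributions. Agrachev and Caponigro \cite{AgC} studied controllability on the group of diffeomorphisms, and Caponigro and Vicari \cite{CV} realized transport maps by controllable systems with no assumption on brackets; see also \cite{Rag}. These results start from a controllable system. In ours, the set reachable from any state has measure zero.

\textbf{Flows and the cohomological equation.} The solution of $\alpha\cdot\nabla\phi=F$ on a torus by Fourier series is classical \cite{Kol}. The conjectures of Greenfield--Wallach and Katok, surveyed in \cite{Forni}, ask whether smooth solvability for all smooth data of mean zero characterizes these linear flows. Our solutions are singular and have no bearing on that question. Smooth ergodic flows on manifolds of dimension at least three are due to Anosov \cite{Anosov}, but ergodicity gives only approximate solvability. Our construction draws on Katok's idea of transplanting a toral system by a slow-down and a singular change of coordinates \cite{Katok}, and on the blow-up of vector fields \cite{Takens}. Its topological tools are handle trading \cite{Wallace} and Gromov's theorem on directed embeddings \cite{Gromov,EM}, which we use in the manner of the compression theorem \cite{RS}.

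\subsection{Contributions}

We work on bounded, connected domains with $C^\infty$ boundary. First, for $d\ge3$ we construct a smooth single-input system that exactly tracks every smooth curve of positive densities, and hence every reversed heat flow (Theorem~\ref{thm:main}). The closed loop has a unique trajectory from almost every initial state. The feedback is in $L^q$ for some $q>1$. If the closure of the domain is diffeomorphic to a closed ball, we can prescribe any finite $q$, including the value $q=2$ used in \cite{EGP}. Second, we show that with integrable feedback no such system exists in the plane, and that in every dimension $d\ge 2$ the vector field must be tangent to the whole boundary (Theorem~\ref{thm:obstruction}). Thus the bracket condition and the boundary condition of \cite{EGP} both fail at every point. Finally, for almost every point target we prove a lower bound on the length of trajectories that holds for all single-input systems, and we show that our systems attain its exponent (Theorem~\ref{thm:length}).

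\section{Problem setting and preliminary notions}

We study the single-input driftless system
\begin{equation}\label{eq:sys}
\dot x=u\,g(x),\qquad x\in\Ob,\quad u\in\R,
\end{equation}
where $g\in C^\infty(\R^d;\R^d)$. Only the values of $g$ on $\Ob$ matter, so we take $g$ to have compact support. We write $e^{\sigma g}$ for its flow and $Y=g\cdot\nabla$. The following assumption is in force throughout.

\begin{assumption}[\textbf{Domain}]\label{as:dom}
The set $\Omega\subset\R^d$, $d\ge2$, is open, bounded and connected, and $\Ob$ is a $C^\infty$ manifold with boundary $\partial\Omega$.
\end{assumption}

\subsection{The forward process}

Let $\ptar$ be a Borel probability measure on $\Omega$. As in \cite[Theorem 4.2]{EGP}, the forward process is reflected Brownian motion. Its density solves
\begin{equation}\label{eq:heat}
\partial_\tau\pf=\Delta\pf\ \text{ in }\Omega,\qquad \vec n\cdot\nabla\pf=0\ \text{ on }\partial\Omega,\qquad \pf_0=\ptar .
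\end{equation}
The solution is smooth and strictly positive on $(0,\infty)\times\Ob$. As $\tau\to0$, it converges to $\ptar$ in the Wasserstein distance $W_2$, and also in $L^2(\Omega)$ if $\ptar\in L^2(\Omega)$.

\subsection{The single-input control problem}

Fix a horizon $T>0$. A \emph{reference} is a strictly positive function $p\in C^\infty([0,T)\times\Ob)$ with $\int_\Omega p_t\,dx=1$ for all $t$. The main example is the \emph{reversed heat flow} $p_t=\pf_{T-t}$ of a target.

\begin{definition}[\textbf{Tracking}]\label{def:track}
A Borel feedback $u=\pi(t,x)$ \emph{tracks} the reference $p$ if $\pi\in L^1([0,T']\times\Omega)$ for all $T'<T$ and, for every $\psi\in C^\infty(\Ob)$,
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int_\Omega\psi\,p_t\,dx=\int_\Omega \pi(t,\cdot)\,(Y\psi)\,p_t\,dx\qquad\text{for almost every }t.
\end{equation}
\end{definition}

This is the continuity equation $\partial_tp+\dv(\pi p\,g)=0$ with no flux through $\partial\Omega$. A \emph{trajectory} is a locally absolutely continuous curve $x:[0,T)\to\Ob$ such that $u(t)=\pi(t,x(t))$ is locally integrable and \eqref{eq:sys} holds almost everywhere. A \emph{realization} is a random trajectory such that $x(t)$ has density $p_t$ for every $t<T$. Every tracking feedback has a realization (Proposition~\ref{prop:real}). We denote the distance traveled by
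\[
L(t)=\int_0^t|\dot x(s)|\,ds .
\]

\begin{problem}\label{prob}
Is there a vector field $g$ for which \eqref{eq:sys} can track the reversed heat flow of every target? If so, how slowly can $L(t)$ grow as $t\to T$ when the target is a point?
\end{problem}

\section{A controller for single-input systems}

Let $\T^d=(S^1)^d$, with angular coordinates $\theta$ and normalized Haar measure $d\theta$. For a nonempty set $I\subset\{1,\dots,d\}$ and $a>0$, define
\[
b_{I,a}(\xi)=(1+|\xi_I|)^{-(|I|-1+a)}\,(1+|\xi_{I^c}|)^{-d},\qquad \xi\in\Z^d .
\]
We fix a vector $\alpha\in[1,2]^d$ with rationally independent entries such that
\begin{equation}\label{eq:alpha}
\sum_{\xi\ne0}\frac{b_{I,a}(\xi)}{|\xi\cdot\alpha|}<\infty\qquad\text{for all such }I\text{ and }a.
\end{equation}
Almost every $\alpha$ qualifies (Proposition~\ref{prop:alpha}). For $F\in L^1(\T^d)$ we put
\[
\|F\|_\alpha=\sum_{\xi\neq0}\frac{|\widehat F(\xi)|}{|\xi\cdot\alpha|}.
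\]

We look for vector fields that are equivalent to the constant field $\alpha$ outside a negligible set. Let $M$ be a compact $d$-manifold, possibly with boundary, equipped with a smooth positive volume element $dx$.

\begin{definition}[\textbf{Toral fields}]\label{def:toral}
A smooth vector field $g$ on $M$, tangent to $\partial M$, is \emph{toral} if it comes with an open set $U\subset M\setminus\partial M$ of full measure, a diffeomorphism $\Phi$ from $U$ onto an open subset of $\T^d$, and a smooth function $\lambda:U\to(0,1]$, such that
\[
d\Phi(g)=\lambda\,\alpha\ \text{ on }U
\]
and $\Sigma=\T^d\setminus\Phi(U)$ has zero $(d-1)$-dimensional Hausdorff measure. Write $\Phi^*d\theta=J_\Phi\,dx$ with $J_\Phi>0$, and set
\[
h=J_\Phi/\lambda,\qquad Pf=(f/J_\Phi)\circ\Phi^{-1}.
\]
For $1<q<\infty$, the field is \emph{$q$-regular} if $h\in L^q(M)$ and $\|Pf\|_\alpha\le C\|f\|_{C^{2d}(M)}$ for all $f\in C^\infty(M)$.
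\end{definition}

Thus $Pf\,d\theta$ is the pushforward of $f\,dx$. Since $\alpha$ preserves $d\theta$, we have $\dv(hg)=0$ on $U$. The property of being $q$-regular does not depend on the choice of $dx$.

Given a $q$-regular toral field on $M=\Ob$ and a reference $p$, the controller is computed in three steps.
\begin{enumerate}
\item Transfer $f=\partial_tp_t$ to the torus by forming $Pf$.
\item Sum the uniformly convergent series
\begin{equation}\label{eq:phi}
\phi_f(\theta)=\sum_{\xi\neq0}\frac{\widehat{Pf}(\xi)}{i\,\xi\cdot\alpha}\,e^{i\xi\cdot\theta}.
\end{equation}
\item Set $\pi=0$ outside $U$, and
\begin{equation}\label{eq:pi}
\pi(t,x)=-\frac{h(x)\,\phi_{\partial_tp_t}(\Phi(x))}{p_t(x)}\qquad\text{for }x\in U .
\end{equation}
\end{enumerate}

\begin{remark}[\textbf{Where the difficulty lies}]
The domain is not a torus, so $\Phi$ must be singular somewhere. The field $g$ has to be smooth across the singularities, which requires $\lambda$ to be small there. This in turn makes $h$ and the feedback large. The construction has to keep $g$ smooth, $h$ integrable and \eqref{eq:phi} convergent at the same time.
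\end{remark}

\section{Theoretical Analysis and Results}

We first state what the controller achieves, and then that suitable fields exist. All proofs are in Appendix~\ref{sec:app}.

\begin{lemma}[\textbf{Exact tracking along a toral field}]\label{lem:track}
Let $g$ be a $q$-regular toral field on $\Ob$, and let $p$ be a reference. The feedback \eqref{eq:pi} belongs to $C([0,T);L^q(\Omega))$, is continuous on $[0,T)\times U$, and tracks $p$. From almost every initial state there is exactly one trajectory. If $x(0)$ has density $p_0$, then $x(t)$ has density $p_t$ for all $t<T$.
\end{lemma}

\begin{theorem}[\textbf{One input suffices}]\label{thm:main}
Let Assumption~\ref{as:dom} hold with $d\ge3$.
\begin{enumerate}
\item[(i)] For some $q>1$, there is a $q$-regular toral field $g$ on $\Ob$.
\item[(ii)] If $\Ob$ is diffeomorphic to a closed ball, there is such a field for each $q\in(1,\infty)$.
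\end{enumerate}
With this one field $g$, for every $T>0$ and every probability measure $\ptar$ on $\Omega$, there is a feedback $\pi\in C([0,T);L^q(\Omega))$ under which the state of \eqref{eq:sys}, started with density $\pf_T$, has density $p^{\mathrm c}_t=\pf_{T-t}$ for all $t\in[0,T)$. In particular,
\[
\lim_{t\to T^-}W_2(p^{\mathrm c}_t,\ptar)=0,
\]
and $\|p^{\mathrm c}_t-\ptar\|_2\to0$ if $\ptar\in L^2(\Omega)$.
\end{theorem}

Applying Lemma~\ref{lem:track} to a linear interpolation shows that the same system steers any smooth positive probability density on $\Ob$ to any other.

\begin{remark}[\textbf{The sub-Laplacian is not invertible}]\label{rem:gap}
For a toral field on $\Ob$, consider $\psi_\xi=e^{i\xi\cdot\Phi}$. Almost every orbit of $g$ stays in $U$ (see \eqref{eq:orbit}), so $Y\psi_\xi=i\lambda(\xi\cdot\alpha)\psi_\xi$ in the sense of distributions on $\Omega$. Choose $|\xi|\to\infty$ with $\xi\cdot\alpha\to0$. Then $|\psi_\xi|=1$ and $\|Y\psi_\xi\|_2\to0$, while $\int_\Omega\psi_\xi\,dx=\widehat{P1}(-\xi)\to0$ by the Riemann--Lebesgue lemma. Hence $Y^*Y$ has no bounded inverse on the $L^2$ functions of mean zero, and the criterion of \cite{Test} does not apply.
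\end{remark}

The next result shows that the restriction on the dimension and the tangency to the boundary are both forced.

\begin{theorem}[\textbf{Obstructions}]\label{thm:obstruction}
Let Assumption~\ref{as:dom} hold, and let $g$ be any smooth vector field. Suppose that $d=2$, or that $g$ is transversal to $\partial\Omega$ at some point. Then, for almost every $x_0\in\Omega$, no feedback tracks the reversed heat flow of $\delta_{x_0}$ in the sense of Definition~\ref{def:track}.
\end{theorem}

Our last result answers the second part of Problem~\ref{prob}.

\begin{theorem}[\textbf{Sharp growth of trajectory length}]\label{thm:length}
Let Assumption~\ref{as:dom} hold.
\begin{enumerate}
\item[(i)] For every smooth $g$ there is a null set $\mathcal N\subset\Omega$ with the following property. If $x_0\in\Omega\setminus\mathcal N$, then every realization of every feedback that tracks the reversed heat flow of $\delta_{x_0}$ satisfies
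\[
\liminf_{\tau\to0}\frac{\log L(T-\tau)}{\log(1/\tau)}\ \ge\ \frac{d-1}{2}\qquad\text{almost surely.}
\]
\item[(ii)] If $g$ is a $q$-regular toral field, $x_0\in U\setminus\mathcal N$, and the feedback is \eqref{eq:pi}, then this ratio converges to $(d-1)/2$ almost surely.
\item[(iii)] For such a field and feedback, and for every $x_0\in\Omega$, almost surely the set $\{x(t):t_0\le t<T\}$ is dense in $\Omega$ for every $t_0<T$.
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{Densities and states}]
In \cite{EGP}, stabilization to a point is regarded as the special case $\ptar=\delta_{x_0}$ of density tracking. Part (iii) shows that this identification needs further hypotheses. In our examples the law of the state converges to $\delta_{x_0}$, yet almost every trajectory accumulates at every point of the domain.
\end{remark}

\section{An Explicit Example}

We describe an operation that changes the topology of a manifold carrying a toral field. We then use it to turn the torus into a ball. We write $\B^n$ and $\D^n$ for the open and closed unit balls.

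\subsection{Surgery across the flow}\label{sec:op}

Let $g$ be a toral field on $M$. Suppose that a sphere $S=S^j\times\{0\}$ has a tubular neighborhood $S^j\times\D^c$, where $c=d-j\ge2$, with coordinates $(z,y)$ in which
\begin{equation}\label{eq:straight}
g\ \text{ is a positive constant multiple of }\ \partial_{y_1}.
\end{equation}
Write $y=r\omega$ with $\omega\in S^{c-1}$, and fix $\kappa>0$. Let $M'$ be obtained by gluing $\B^{j+1}\times S^{c-1}$ to $M\setminus S$ through
\[
(z,r\omega)\ \sim\ (v,\omega),\qquad v=r^\kappa z,\quad 0<r<1 .
\]
For $\kappa=1$ this is the usual \emph{surgery} on $S$. A radial diffeomorphism of $M\setminus S$ shows that the diffeomorphism type of $M'$ does not depend on $\kappa$. We also use three variants.
\begin{itemize}
\item \emph{Handle attachment.} Here $S\subset\partial M$, and $\D^c$ and $S^{c-1}$ are replaced by their halves $\{y_c\ge0\}$ and $\{\omega_c\geq0\}$. Then $M'$ is $M$ with a handle of index $j+1$ attached along $S$; see \cite[Chapter VI]{Kos}.
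\item \emph{Puncture.} Here $j=0$, the sphere $S^0$ is replaced by the single point $z=1$, and $\B^1$ is replaced by $[0,1)$. Then $M'$ is $M$ with an open ball removed.
\item \emph{Surgery with parameters.} The sphere, its neighborhood and the glued piece are multiplied by a torus $\T^l$, so that $c=d-j-l\ge2$. In derivatives and volume elements, the extra coordinates are counted with $z$ and are left unchanged by the gluing.
\end{itemize}

Put $k=\kappa(j+1)$. From $\partial_{y_1}r=\omega_1$ and $r\,\partial_{y_1}\omega=e_1-\omega_1\omega$ we obtain
\begin{equation}\label{eq:model}
r\,\partial_{y_1}=\kappa\,\omega_1\,v\cdot\nabla_v+(e_1-\omega_1\omega)\cdot\nabla_\omega,
\qquad dv\,d\omega=\kappa\,r^{k-c}\,dz\,dy .
\end{equation}
The key point is that the vector field in \eqref{eq:model} is smooth across $v=0$ for \emph{every} $\kappa>0$. It is also tangent to the boundaries $\{\omega_c=0\}$ and $\{v=0\}$ of the first two variants.

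Choose a smooth function $\chi:M\setminus S\to(0,1]$ that equals $r$ for $r\le1/2$ and equals $1$ outside the tube. Then $g'=\chi g$ extends to a smooth field on $M'$, tangent to $\partial M'$. Since $S$ has codimension at least two, $g'$ is toral, with $U'=U\setminus S$, $\Phi'=\Phi|_{U'}$ and $\lambda'=\chi\lambda$. When there are no parameters, it has exactly two new zeros, at $v=0$ and $\omega=\pm e_1$.

Let $dx'$ be a smooth positive volume element on $M'$, and write $dx'=J\,dx$ on $M\setminus S$. By \eqref{eq:model} and Definition~\ref{def:toral},
\begin{equation}\label{eq:update}
J\asymp r^{k-c}\ \text{ near }S,\qquad h'=\frac{h}{\chi J},\qquad P'f=P(Jf).
\end{equation}
Near $S$, the function $Jf$ is the product of $r^{k-c}$, a fixed smooth function of $(z,y)$, a fixed smooth function on $M'$, and $f$. Each $y$-derivative of $r^{k-c}$, $v$ or $\omega$ costs at most a factor $1/r$. Therefore
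\begin{equation}\label{eq:symbol}
|\partial_y^\mu\partial_z^\nu(Jf)|\le C\,r^{k-c-|\mu|}\,\|f\|_{C^{2d}(M')},\qquad |\mu|+|\nu|\le2d .
\end{equation}
A large $k$ makes $P'f$ regular, while a small $k$ makes $h'$ more integrable.

\subsection{From the torus to the ball}\label{sec:ball}

Let $d\ge3$ and $0<a<1$. Choose disjoint circles $C_1,C_2,C_3\subset\T^3$ parallel to the three coordinate axes. For $3\le n\le d$, choose points $o_n\in\T^n$ whose projections to $\T^3$ are distinct and avoid these circles. The $d+1$ subtori
\[
C_i\times\T^{d-3}\quad(i=1,2,3),\qquad\qquad \{o_n\}\times\T^{d-n}\quad(3\le n\le d)
\]
are pairwise disjoint. Each is given by $y:=\theta_I-\mathrm{const}=0$ for a set $I$ with $c=|I|\ge2$. Put $z=\theta_{I^c}$. Near each subtorus, define the shear
\[
\Phi(y,z)=\Big(y,\ z+\beta(y)\,\frac{\alpha_I\cdot y}{|\alpha_I|^2}\,\alpha_{I^c}\Big),
\]
where $\beta$ is a cutoff with small support that equals $1$ near $y=0$. Extended by the identity, $\Phi$ is a volume-preserving diffeomorphism of $\T^d$. The field $(d\Phi)^{-1}\alpha$ is toral with $\lambda=h=1$, and it equals $(\alpha_I,0)$ near each subtorus. After a constant rotation and dilation of $y$, it satisfies \eqref{eq:straight}.

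We now perform the following operations in disjoint tubes, each with $k=c-1+a$.
\begin{enumerate}
\item Surgery on $C_1$, $C_2$ and $C_3$, with parameters in $\T^{d-3}$.
\item For $n=3,\dots,d-1$, surgery on the circle $\{o_n\}\times S^1\subset\T^{n+1}$, with parameters in $\T^{d-n-1}$.
\item A puncture at $o_d$.
\end{enumerate}
Proposition~\ref{prop:ball} shows that the result is a closed ball, and that its toral field is $q$-regular whenever $a(q-1)<1$.

\section{Conclusion}

Exact reversal of diffusion does not require controllability. On smooth bounded domains of dimension at least three, one suitably chosen input achieves it for all targets, while in the plane one input never does. For almost every point target, the optimal length exponent among single-input systems is $(d-1)/2$. Our fields are specially constructed, and we make no claim about generic fields or about robustness. We do not know whether $q=2$ can be achieved on every smooth domain, or whether the feedback can be made bounded in space.

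\appendix
\section{Analysis}\label{sec:app}

\subsection{Tracking along a toral field}

\begin{proposition}[\textbf{Choice of frequencies}]\label{prop:alpha}
Almost every $\alpha\in[1,2]^d$ satisfies \eqref{eq:alpha}.
\end{proposition}

\begin{proof}
Fix $I$ and $a$. Choose $\vartheta\in(0,1)$ with $(|I|+a)\vartheta>|I|$ and $d\vartheta>d-1$. For $\xi\ne0$, integrating first in the coordinate where $|\xi_i|$ is largest gives $\int_{[1,2]^d}|\xi\cdot\alpha|^{-\vartheta}d\alpha\le C|\xi|^{-\vartheta}$. Since $2|\xi|\ge1+|\xi_I|$,
\[
\int_{[1,2]^d}\sum_{\xi\ne0}\Big(\frac{b_{I,a}(\xi)}{|\xi\cdot\alpha|}\Big)^{\vartheta}d\alpha
\le C\sum_{\xi}(1+|\xi_I|)^{-(|I|+a)\vartheta}(1+|\xi_{I^c}|)^{-d\vartheta}<\infty .
\]
So for almost every $\alpha$ the terms of \eqref{eq:alpha} lie in $\ell^\vartheta\subset\ell^1$. By monotonicity in $a$, it suffices to intersect these sets over all $I$ and $a=1,1/2,1/3,\dots$.
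\end{proof}

\begin{proposition}[\textbf{Realizations}]\label{prop:real}
Every feedback that tracks a reference has a realization. Every trajectory satisfies
\begin{equation}\label{eq:slide}
x(t)=e^{\sigma(t)g}x(0),\qquad \sigma(t)=\int_0^t\pi(s,x(s))\,ds .
\end{equation}
\end{proposition}

\begin{proof}
We use the superposition principle \cite[Theorem 3.4]{AC}. Suppose that a weakly continuous curve of probability measures $\mu_t$ on $\R^d$ solves the continuity equation on a compact time interval, with a Borel velocity field $b$ such that $\iint|b|\,d\mu_t\,dt<\infty$. Then the $\mu_t$ are the marginals of a probability measure on absolutely continuous integral curves of $b$.

By \eqref{eq:weak}, this applies to $p_t$, extended by zero, and $b=\pi g$, on each interval $[T-T/n,\,T-T/(n+1)]$. Concatenate the resulting measures by conditioning on the endpoints. The curves stay in $\Ob$ by continuity. By Fubini's theorem, $\pi(t,x(t))$ is almost surely locally integrable. Finally, both sides of \eqref{eq:slide} solve $\dot x=u(t)g(x)$ with the same locally integrable $u$ and the same initial state, so they agree by Gronwall's inequality.
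\end{proof}

We next describe the typical orbit of a toral field. Lift $\Sigma$ to $\R^d$ and project it along $\alpha$ onto a hyperplane. The image is null, so $\Sigma+\R\alpha$ is null in $\T^d$. Hence
\[
U_0=\Phi^{-1}\big(\T^d\setminus(\Sigma+\R\alpha)\big)
\]
has full measure in $M$. For $x\in U_0$, the curve
\begin{equation}\label{eq:orbit}
\gamma_x(s)=\Phi^{-1}(\Phi(x)+s\alpha),\qquad s\in\R,
\end{equation}
lies in $U$ and has velocity $g/\lambda$. Since $0<\lambda\le1$, the solution of $s'(\sigma)=\lambda(\gamma_x(s(\sigma)))$, $s(0)=0$, is a diffeomorphism of $\R$. Moreover $e^{\sigma g}x=\gamma_x(s(\sigma))$. Thus $\gamma_x(\R)$ is the entire orbit of $x$.

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let $f\in C^\infty(\Ob)$ have mean zero. Then $Pf\in L^1(\T^d)$ has mean zero. The function $\phi_f$ in \eqref{eq:phi} is real and continuous, satisfies
\begin{equation}\label{eq:sup}
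\|\phi_f\|_\infty\le\|Pf\|_\alpha\le C\|f\|_{C^{2d}},
\end{equation}
and solves $\alpha\cdot\nabla\phi_f=Pf$ in the sense of distributions. On $\Phi(U)$ the function $Pf$ is smooth, so there the directional derivative $\alpha\cdot\nabla\phi_f$ exists classically and equals $Pf$.

Let $\psi\in C^\infty(\Ob)$ and $H=\phi_f\cdot(\psi\circ\Phi^{-1})$. The function $H$ is bounded. On $\Phi(U)$, its derivative along $\alpha$ is
\[
K=Pf\cdot(\psi\circ\Phi^{-1})+\phi_f\cdot\big((Y\psi/\lambda)\circ\Phi^{-1}\big).
\]
This function is integrable on $\T^d$, because $h\in L^1$. Almost every line of direction $\alpha$ misses $\Sigma$, so
\[
\int K\,d\theta=\int\!\!\int_0^1K(\theta+s\alpha)\,ds\,d\theta=\int\big(H(\theta+\alpha)-H(\theta)\big)\,d\theta=0 .
\]
Changing variables by $\Phi$ gives
\[
\int_\Omega f\psi\,dx=-\int_\Omega h\,(\phi_f\circ\Phi)\,Y\psi\,dx .
\]
For $f=\partial_tp_t$ this is \eqref{eq:weak}. The continuity properties of $\pi$ follow from \eqref{eq:sup}, from $h\in L^q$, and from the positivity of $p$ on $[0,T)\times\Ob$.

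By Proposition~\ref{prop:real} a realization exists. Since $p_0>0$, there is a trajectory from almost every initial state. If $x(0)=x\in U_0$, then the function $\sigma$ in \eqref{eq:slide} solves the scalar equation $\dot\sigma=\pi(t,e^{\sigma g}x)$. By \eqref{eq:orbit} and the identity $\alpha\cdot\nabla\phi_{\partial_tp_t}=P\partial_tp_t$, the right side and its $\sigma$-derivative are continuous in $(t,\sigma)$. So the trajectory from $x$ is unique. The realization is therefore the image of $p_0\,dx$ under the solution map, which proves the last claim.
\end{proof}

\subsection{Existence of regular toral fields}

We use standard facts about handle decompositions \cite{Kos,Milnor}. Handles can be ordered by index. A connected $n$-dimensional cobordism with nonempty ends needs no handles of index $0$ or $n$. An $(i+1)$-handle cancels an $i$-handle if its attaching sphere meets the belt sphere transversally in one point. The result of a surgery or handle attachment depends only on the isotopy class of the framed sphere.

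\begin{proposition}[\textbf{The ball}]\label{prop:ball}
The manifold constructed in Section~\ref{sec:ball} is diffeomorphic to $\D^d$. Its toral field is $q$-regular for every $q>1$ with $a(q-1)<1$.
\end{proposition}

\begin{proof}
Let $\Lambda$ be $\T^2$ with a small open disc removed around the projection of $C_3$. Surgery on $C_3$ with the product framing turns $\T^3$ into
\[
(\Lambda\times S^1)\cup(\partial\Lambda\times\D^2)=\partial(\Lambda\times\D^2).
\]
The surface $\Lambda$ is a regular neighborhood of the projections of $C_1$ and $C_2$, which meet in one point. Thus $\Lambda\times\D^2$ is a $4$-ball with two $1$-handles. For $i=1,2$, the circle $C_i$ meets the belt sphere of the $i$th handle transversally once and misses the other belt sphere. The $2$-handles attached along $C_1$ and $C_2$ therefore cancel the $1$-handles, for any framings. So Step 1 produces $S^3\times\T^{d-3}$. Next, surgery on $\{o_n\}\times S^1$ with the product framing turns $S^n\times S^1$ into $\partial(\D^n\times\D^2)=S^{n+1}$. So Step 2 produces $S^d$, and Step 3 produces $\D^d$.

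Near each subtorus we have $k-c=a-1$. By \eqref{eq:update}, the final density $h$ satisfies $h\asymp r^{-a}$ there, and it is bounded elsewhere. The integral of $h^q$ over the corresponding part of the ball is comparable to
\[
\int_0^1r^{-aq}\,r^{k-1}\,dr .
\]
It is finite because $k-aq=c-1-a(q-1)>0$.

It remains to bound $\|Pf\|_\alpha$ when $\|f\|_{C^{2d}}\le1$. The shear $\Phi$ is smooth and preserves $y$, so $Pf$ satisfies the bounds \eqref{eq:symbol} near each subtorus. Away from the subtori it is bounded in $C^{2d}$. Decompose $Pf$ by a smooth partition of unity. The part away from the subtori has Fourier coefficients $O((1+|\xi|)^{-d})$. Split the part near a subtorus into dyadic pieces $F_n$ supported in $r\asymp2^{-n}$. By \eqref{eq:symbol},
\[
\|\partial_y^\mu\partial_z^\nu F_n\|_{L^1}\le C\,2^{-n(k-|\mu|)}\qquad\text{for }|\mu|,|\nu|\le d .
\]
Integration by parts, together with $0<k<d$, gives
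\[
\sum_{n\ge0}|\widehat{F_n}(\xi)|\le C\sum_{n\geq0}2^{-nk}(1+2^{-n}|\xi_I|)^{-d}(1+|\xi_{I^c}|)^{-d}\le C\,b_{I,a}(\xi).
\]
Since $(1+|\xi|)^{-d}=b_{\{1,\dots,d\},1}(\xi)$, condition \eqref{eq:alpha} yields $\|Pf\|_\alpha\le C$.
\end{proof}

For a general domain, we first show that the straightness condition \eqref{eq:straight} can be arranged.

\begin{lemma}[\textbf{Straightening}]\label{lem:straight}
Let $g$ be a smooth field on $M$, tangent to $\partial M$, with finitely many zeros. Let $S$ be a framed $j$-sphere, either in the interior with $j\le d-2$, or in $\partial M$ with $j\le d-3$. After an isotopy of the framed sphere, $S$ has a tube (a half-tube in the second case) that induces its framing and satisfies \eqref{eq:straight}.
\end{lemma}

\begin{proof}
We use the following case of Gromov's theorem on directed embeddings \cite[Theorem 2.2.1]{EM}. Let $Q$ be an $n$-manifold, let $\mathcal A$ be an open set of tangent hyperplanes of $Q$, and let $V$ be an $(n-1)$-manifold with no closed component. If the tangent plane field of an embedding $V\to Q$ is homotopic, over that embedding, to a field of planes in $\mathcal A$, then the embedding is isotopic to one whose tangent planes all lie in $\mathcal A$.

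Let $Q$ be the interior of $M$ or $\partial M$, according to the case, so that $j\le n-2$. Move $S$ off the zeros of $g$, and let $\nu_1,\dots,\nu_{n-j}$ be its framing. Thickening $S$ slightly along $\nu_2,\dots,\nu_{n-j}$ gives a hypersurface $V\cong S^j\times\R^{n-j-1}$ that has no closed component and avoids the zeros. Fix a Riemannian metric. The unit normal of $V$ and $g/|g|$ are two sections of an $S^{n-1}$-bundle over $V$. They are homotopic, because $V$ retracts onto $S^j$ and $j\le n-2$. We may thus apply the theorem with $\mathcal A$ the set of hyperplanes that do not contain $g$. It gives an isotopic embedding $\iota:V\to Q$ transversal to $g$.

This isotopy carries along the sphere and its framing, with $\nu_1$ kept normal to $V$. On each component of $S$ where $\nu_1$ and $g$ point to opposite sides of $V$, rotate the framing by a half turn in the $(\nu_1,\nu_2)$-plane, and reverse the corresponding coordinate of $V$. Then deform $\nu_1$ linearly to $g$. For small $\varepsilon>0$, the map
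\[
(z,y_1,y')\longmapsto e^{\varepsilon y_1g}\,\iota(z,\varepsilon y')
\]
is the required tube. In the boundary case, first extend $\iota$ into $M$ along a collar, with collar coordinate $y_c\ge0$. The flow preserves $\partial M$, so the same formula gives a half-tube.
\end{proof}

We call the following operations \emph{allowed}: punctures, interior surgeries on spheres of dimension $0,\dots,d-2$, and attachments of handles of index $1,\dots,d-2$. We say that $M$ has \emph{property} $(\ast)$ if it carries a toral field with finitely many zeros, such that $h\in L^q$ for some $q>1$ and $P$ is bounded from $C^{2d}(M)$ to $C^{2d}(\T^d)$. Here $Pf$ is understood to be extended continuously to $\T^d$. By \eqref{eq:alpha}, such a field is $q$-regular.

\begin{lemma}[\textbf{Induction step}]\label{lem:step}
Allowed operations preserve property $(\ast)$.
\end{lemma}

\begin{proof}
Arrange \eqref{eq:straight} by Lemma~\ref{lem:straight}, or by a flow box in the case of a puncture. Perform the operation of Section~\ref{sec:op} with $k>c+2d$. The new field has finitely many zeros. By \eqref{eq:symbol}, $Jf$ extends by zero across $S$ to a $C^{2d}$ function on $M$, with norm at most $C\|f\|_{C^{2d}(M')}$. So $P'f=P(Jf)$ has the required bound.

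Let $1<q'<q$ and $\eta=(q'-1)(1+k-c)>0$. By \eqref{eq:update},
\[
\int_{M'}(h')^{q'}dx'=\int_Mh^{q'}\chi^{-q'}J^{1-q'}dx\le C+C\int_{r\le1/2}h^{q'}\,r^{-1-\eta}\,dz\,dy .
\]
In the tube, write $dx=m\,dz\,dy$ and $y=(y_1,y')$. The identity $\dv(hg)=0$ says that $\partial_{y_1}(mh)=0$ on $U$. Almost every $y_1$-segment lies in $U$, by \eqref{eq:orbit}. Hence $mh$ agrees almost everywhere with a function $\tilde h(z,y')$, and $\tilde h\in L^q$ on $\{|y'|\le1/2\}$. Since $\int_\R r^{-1-\eta}dy_1=C|y'|^{-\eta}$, the last integral is at most
\[
C\int_{|y'|\le1/2}\tilde h^{q'}\,|y'|^{-\eta}\,dz\,dy' .
\]
By H\"older's inequality, this is finite if $\eta\,q/(q-q')<c-1$. Since $c\geq2$, that holds for $q'$ close enough to $1$.
\end{proof}

\begin{lemma}[\textbf{Reaching an arbitrary domain}]\label{lem:top}
If $d\ge3$, then $\Ob$ is diffeomorphic to a manifold obtained from $\T^d$ by finitely many allowed operations.
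\end{lemma}

\begin{proof}
All manifolds and cobordisms in this proof are oriented. We first recall the handle trading argument. Let $W$ be a connected cobordism of dimension $n\ge4$ between nonempty connected manifolds $A$ and $B$. If these have boundary, assume that $W$ is a product along it. Build $W$ on $B\times[0,1]$ with handles of index $1,\dots,n-1$, in increasing order. Since $B$ is connected and $W$ is oriented, attaching the $1$-handles amounts to taking a boundary connected sum with copies of $S^1\times\D^{n-1}$. Surgery on the core circle replaces each copy by $\D^2\times S^{n-2}$ and leaves the boundary unchanged. This trades each $1$-handle for an $(n-2)$-handle. Reading the new decomposition from the other end, we conclude:
\begin{enumerate}
\item[(a)] After interior surgeries, $W$ is built on $A\times[0,1]$ with handles of index $1,\dots,n-2$.
\end{enumerate}
The case $n=d+1$ gives:
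\begin{enumerate}
\item[(b)] If $A$ and $B$ are compact connected $d$-manifolds with the same boundary, and $A\cup(-B)$ is null-cobordant, then $B$ is obtained from $A$ by allowed surgeries.
\end{enumerate}
In particular, $S^d$ is obtained from $\T^d=\partial(\T^{d-1}\times\D^2)$ by allowed surgeries.

Now view $\Ob$ inside $S^d$, and let $N_1,\dots,N_l$ be its boundary components. By the Jordan--Brouwer theorem, $N_i$ splits $S^d$ into two compact connected pieces $V_i\supset\Ob$ and $E_i$. The $E_i$ are disjoint, and $S^d=\Ob\cup E$ with $E=\bigcup_iE_i$.

We claim that there is a manifold $V_i'$ with boundary $N_i$, built on a ball with handles of index $1,\dots,d-2$, such that $V_i'\cup E_i$ is null-cobordant. If $d\ge4$, apply (a) with $n=d$ to $V_i$ minus an open ball, regarded as a cobordism from $S^{d-1}$ to $N_i$, and then restore the ball. The manifold $V_i'\cup E_i$ is obtained from $S^d$ by surgeries, so it is null-cobordant. If $d=3$, let $V_i'$ be a handlebody with boundary $N_i$, and recall that every closed oriented $3$-manifold is null-cobordant \cite{Thom}.

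Let $M=V_1'\#\cdots\#V_l'$, with the connected sums taken inside the initial balls. Then $M$ is obtained from $S^d$ by $l$ punctures and allowed handle attachments, and $\partial M=\partial\Omega$. The closed manifold $M\cup E$ is the connected sum of the $V_i'\cup E_i$, so it is null-cobordant. So is $\Ob\cup E=S^d$. Gluing two null-cobordisms along $E$ gives a null-cobordism of $M\cup(-\Ob)$. By (b), $\Ob$ is obtained from $M$ by allowed surgeries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The torus has property $(\ast)$, with $g=\alpha$ and $\Phi$ the identity. Lemmas~\ref{lem:step} and~\ref{lem:top} give (i). For (ii), choose $a\in(0,1)$ with $a(q-1)<1$ and use Proposition~\ref{prop:ball}. In each case, transport the field to $\Ob$ by a diffeomorphism and extend it smoothly to $\R^d$ with compact support. The remaining assertions follow from Lemma~\ref{lem:track} with $p_t=\pf_{T-t}$, and from the properties of \eqref{eq:heat}.
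\end{proof}

\subsection{Obstructions and length bounds}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Call two points of $\Ob$ equivalent if they are joined by an arc of an orbit of $g$ that lies in $\Ob$. By \eqref{eq:slide}, every trajectory stays in one equivalence class.

Suppose first that some Borel union of classes $A$ satisfies $0<|A|<|\Omega|$. Let $w(\tau,\cdot)$ solve the Neumann heat equation with initial value $\mathbf 1_A$. For $\ptar=\delta_{x_0}$, the symmetry of the heat kernel gives $w(\tau,x_0)=\int_A\pf_\tau\,dx$. If this target can be tracked, a realization shows that $w(\tau,x_0)$ is constant on $(0,T]$. Hence $x_0$ is a zero of $w(T,\cdot)-w(T/2,\cdot)$. This function is real analytic in $\Omega$. Its expansion in Neumann eigenfunctions shows that it is not identically zero, because $\mathbf 1_A$ is not constant. Its zero set is therefore null, as required.

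To construct $A$, we will find a hypersurface $\Gamma\subset\Ob$, transversal to $g$, whose short forward orbit arcs lie in $\Ob$, together with a Borel set $E\subset\Gamma$ of positive area whose points are pairwise inequivalent. This is enough. Indeed, take two disjoint compact subsets of $E$ of positive area. The unions of the classes that meet them are disjoint, $\sigma$-compact, and of positive volume, so either union serves as $A$.

Suppose that $g$ is transversal to $\partial\Omega$ at some point. Replacing $g$ by $-g$ if necessary, choose a patch $\Gamma\subset\partial\Omega$ on which $g$ points strictly inward. Just before an orbit reaches $\Gamma$, it is outside $\Ob$. So distinct points of $\Gamma$ are inequivalent, and we take $E=\Gamma$.

Suppose instead that $d=2$. If $g$ vanishes on $\Omega$, the classes are points and $A$ clearly exists. Otherwise, let $\Gamma\subset\Omega$ be a compact transversal segment. The monotonicity lemma of Poincar\'e--Bendixson theory \cite[Chapter VII]{Hartman} states that the successive intersections of a planar orbit with $\Gamma$ either all coincide or are strictly monotone along $\Gamma$. Hence each $x\in\Gamma$ is isolated in the intersection of its orbit with $\Gamma$. Let $\Gamma_n$ be the set of $x\in\Gamma$ whose orbit contains no other point of $\Gamma$ within distance $1/n$ of $x$. The complement of $\Gamma_n$ in $\Gamma$ is $\sigma$-compact, and $\Gamma=\bigcup_n\Gamma_n$. For some $n$, the intersection of $\Gamma_n$ with an interval of length less than $1/n$ has positive length. We take this intersection as $E$.
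\end{proof}

For the last proof we isolate the singular part of the heat kernel. Let $\ptar=\delta_{x_0}$. Let $G_\tau$ be the heat kernel of $\R^d$ centered at $x_0$, and let $\zeta\in C_c^\infty(\Omega)$ equal $1$ near $x_0$. Then
\begin{equation}\label{eq:param}
\pf_\tau=\zeta G_\tau+\varrho_\tau,\qquad \varrho\in C^\infty([0,T]\times\Ob),\quad\varrho_0=0 .
\end{equation}
Indeed, $\varrho$ solves the Neumann problem with zero initial value and source $2\nabla\zeta\cdot\nabla G_\tau+G_\tau\Delta\zeta$. This source is smooth and vanishes to infinite order at $\tau=0$. It follows from \eqref{eq:param} that $\int|x-x_0|^2\pf_\tau\,dx\le C\tau$.

Put $\tau_n=2^{-n}$ and $\delta_n=\tau_n^{1/2-\epsilon}$, where $0<\epsilon<1/4$. In any realization, Chebyshev's inequality bounds the probability of $|x(T-\tau_n)-x_0|\ge\delta_n$ by $C\tau_n^{2\epsilon}$. By the Borel--Cantelli lemma, almost surely
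\begin{equation}\label{eq:close}
|x(T-\tau_n)-x_0|<\delta_n\qquad\text{for all large }n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
(i) Let $R_n=\tau_n^{-(d-1)/2+d\epsilon}\ge1$. Let $A_n(x)$ be the set of points joined to $x$ by an orbit arc of length less than $R_n$. It is a curve of length at most $2R_n$, so its $\delta_n$-neighborhood has volume at most
\[
C\,R_n\,\delta_n^{d-1}=C\,\tau_n^{\epsilon}.
\]
The open sets $\{(x,x_0)\in\Omega^2:\dist(x_0,A_n(x))<\delta_n\}$ therefore have summable measures. By the Borel--Cantelli lemma and Fubini's theorem, there is a null set $\mathcal N_\epsilon$ such that, for $x_0\notin\mathcal N_\epsilon$ and almost every $x$,
\begin{equation}\label{eq:far}
\dist(x_0,A_n(x))\ge\delta_n\qquad\text{for all large }n .
\end{equation}
The initial state of a realization has a density, so \eqref{eq:far} holds almost surely for $x=x(0)$. If $L(T-\tau_n)<R_n$, then \eqref{eq:slide} gives $x(T-\tau_n)\in A_n(x(0))$. Hence \eqref{eq:close} and \eqref{eq:far} force $L(T-\tau_n)\ge R_n$ for all large $n$. Since $L$ is nondecreasing, the lower limit in (i) is at least $(d-1)/2-d\epsilon$. Take $\mathcal N$ to be the union of the $\mathcal N_\epsilon$ over rational $\epsilon$.

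(ii) By \eqref{eq:pi} and \eqref{eq:sup},
\[
\mathbb E\,|\pi(T-\tau,x(T-\tau))|\le\|h\|_{L^1}\,\|P\partial_\tau\pf_\tau\|_\alpha .
\]
Use \eqref{eq:param} with $\zeta$ supported in $U$. Since $g$ is $q$-regular, $\|P\partial_\tau\varrho_\tau\|_\alpha\le C$. The function $F_\tau=P(\zeta\,\partial_\tau G_\tau)$ is smooth on $\T^d$ and satisfies $\|\partial^\mu F_\tau\|_{L^1}\le C\tau^{-1-|\mu|/2}$. So, for $0<a<1$ and $\xi\ne0$,
\[
|\widehat{F_\tau}(\xi)|\le C\tau^{-1}(1+\sqrt\tau\,|\xi|)^{-d}\le C\,\tau^{-1-(d-1+a)/2}\,b_{\{1,\dots,d\},a}(\xi).
\]
By \eqref{eq:alpha}, $\|F_\tau\|_\alpha\le C_a\tau^{-1-(d-1+a)/2}$. Since $g$ is bounded, integration in time gives
\[
\mathbb E\,L(T-\tau)\le C_a\,\tau^{-(d-1+a)/2}.
\]
Markov's inequality and the Borel--Cantelli lemma show that almost surely $L(T-\tau_n)\le\tau_n^{-(d-1)/2-a}$ for all large $n$. By the monotonicity of $L$, and letting $a\to0$ along a sequence, the upper limit of the ratio is at most $(d-1)/2$. Together with (i), this proves (ii).

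(iii) Almost surely, \eqref{eq:close} holds, and the initial state $x=x(0)$ lies in $U_0$ but not on the orbit of $x_0$. By \eqref{eq:slide} and \eqref{eq:orbit}, we have $x(t)=\gamma_x(s(t))$ for a continuous function $s$ on $[0,T)$. If $s$ were bounded, \eqref{eq:close} would place $x_0$ on a compact arc of $\gamma_x$, which we have excluded. So $s([t_0,T))$ contains a half-line for every $t_0<T$. Every half-line of direction $\alpha$ is dense in $\T^d$, because the entries of $\alpha$ are rationally independent. Hence $\{x(t):t_0\le t<T\}$ is dense in $U$, and therefore in $\Omega$.
\end{proof}

\end{document}
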